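# Fixed Weights Determine What Variational Inference and Metanetworks Can Learn in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing a few random weights in every neuron has been observed to improve variational Bayesian training and to make networks easier for metanetworks to read. We prove one exact law that governs both settings. It concerns ReLU MLPs in the infinite-width limit, with a Gaussian prior, a trainable readout, and a finite set of inputs of equal norm. Suppose there are $L\ge3$ hidden layers and $s\ge1$ fixed weights per hidden neuron. Then the part of the network that has degree $k$ in the trainable weights spans exactly the sums of functions of $s^L+(k-1)s^{L-1}$ input coordinates.

For regression with a Gaussian likelihood, we deduce the limiting predictive mean of Gaussian variational inference. As the width and then the sample size grow, mean-field and low-rank inference learn exactly the interactions of order at most $s^L$. Full-covariance inference reaches order $s^L+s^{L-1}$. Two fixed weights per neuron and $\log_2 d$ layers therefore make mean-field inference consistent for every target in dimension $d$, whereas with no fixed weights it learns only a constant. The same law determines which linear functionals of a network drawn from the prior can be predicted by polynomial or narrow MLP metanetworks. Breaking symmetries through the nonlinearity or the biases gives no such benefit.

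## 1 Introduction

The hidden neurons of a neural network can be permuted without changing its function, and this redundancy is widely blamed for difficulties in weight space. Lim et al. [1] tested this explanation by building networks with fewer parameter symmetries. Their $\mathbf W$-Asymmetric networks fix a few incoming weights of each neuron at random values, and their $\sigma$-Asymmetric networks use a nonlinearity that mixes coordinates. With fixed weights, variational Bayesian networks trained better, and MLP metanetworks became much better at predicting a network's accuracy from its weights.

These experiments leave the mechanism open. Both effects were attributed to the absence of symmetry, but Lim et al. caution that large fixed weights may change other things too. They also ask how behavior depends on the number and size of the fixed weights, and why the other ways of breaking symmetry work less well.

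In this work, we answer these questions for wide MLPs. Both tasks turn out to depend only on the components of the network that have low degree in its trainable weights, and we determine these components exactly:

1. **An exact law.** With $s_l\ge1$ fixed weights per neuron in layer $l$, the linear component contains precisely the interactions among at most $s_1s_2\cdots s_L$ input coordinates. For $L\ge3$, each further degree adds $s_1\cdots s_{L-1}$ coordinates (Theorem 1).
2. **Variational inference.** In Gaussian regression, the optimal predictive mean converges to kernel regression with the linear component. With full covariance, the quadratic component enters too (Theorem 2).
3. **Metanetworks.** For networks drawn from the prior, an MLP metanetwork with a narrow first layer predicts linear functionals of the network exactly as well as a linear probe does (Theorem 3).

**Table 1.** Largest interaction order accessible at infinite width, for $L\ge3$ hidden layers, in the settings of Section 5.

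| Network | Low-rank inference; narrow MLP metanetwork | Full-covariance inference | Degree-$k$ metanetwork |
|---|---|---|---|
| Standard | $0$ | $0$ | $\le\max(k-L,0)$ |
| $\sigma$-Asymmetric, or fixed biases | $0$ | $\le1$ | $\le k-1$ |
| $\mathbf W$-Asymmetric, $s\ge1$ per neuron | $s^L$ | $s^L+s^{L-1}$ | $s^L+(k-1)s^{L-1}$ |

The fixed weights are a vanishing fraction of all weights, yet for $s\ge2$ their effect grows exponentially with depth. Removing permutations does not account for this. One fixed weight per neuron already gives each neuron its own label, and mean-field inference then learns only additive functions at every depth.

## 2 Background and Definitions

**Networks.** Let $\mathcal X$ be a finite subset of $\{x\in\mathbb R^d:|x|^2=d\}$. There are $L\ge2$ hidden layers of width $n$. Put $n_0=d$, $n_l=n$ for $l\ge1$, $h^0=x$ and $\sigma=\mathrm{ReLU}$. A $\mathbf W$-Asymmetric network computes

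$$
z_i^l=\sum_{j\in S_i^l}F_{ij}^lh_j^{l-1}+\frac1{\sqrt{n_{l-1}}}\sum_{j\notin S_i^l}W_{ij}^lh_j^{l-1}+b_i^l,\qquad h^l=\sigma(z^l),
$$

$$
f_\theta(x)=\langle a,\phi(\omega,x)\rangle,\qquad \phi=(1,\,n^{-1/2}h^L)\in\mathbb R^{n+1}.
$$

Each mask $S_i^l$ is a uniformly random set of $s_l$ indices, with $s_1\le d$. Each fixed weight $F_{ij}^l$ is $\mathcal N(0,\kappa^2)$, with $\kappa>0$. These are independent and are sampled once. As in [1], the fixed weights are much larger than the scaled trainable ones.

The trainable parameters are $\theta=(a,\omega)$, where $\omega$ collects the $W$ and $b$. Their prior is $p=\mathcal N(0,I)$. Taking all $s_l=0$ gives a standard network. Limits are taken as $n\to\infty$ with everything else fixed, and they hold in probability over the masks and fixed weights.

We compare with two other networks from [1], both with all $s_l=0$. A *$\sigma$-Asymmetric network* uses the nonlinearity $z\mapsto\eta(G^lz)\odot z$, where $\eta$ is the sigmoid and the fixed matrices $G^l$ have bounded operator norm. A *fixed-bias network* uses ReLU and fixes the hidden biases at uniformly bounded values.

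**Interaction order.** For $I\subseteq[d]$, let $\mathcal A(I)\subseteq\mathbb R^{\mathcal X}$ be the space of functions that depend only on $x_I$. Let

$$\mathcal A_r=\sum_{|I|\le r}\mathcal A(I)$$

be the functions of *interaction order* at most $r$. Thus $\mathcal A_0$ consists of the constants, $\mathcal A_1$ of the additive functions, and $\mathcal A_d=\mathbb R^{\mathcal X}$. On the hypercube $\{\pm1\}^d$, the space $\mathcal A_r$ consists of the polynomials of degree at most $r$.

**Degree in the weights.** Expand $f_\theta(x)=\sum_{k\ge1}f_k(\theta,x)$ in Hermite polynomials of $\theta$, where $f_k$ has degree exactly $k$. There is no constant term, since $\mathbb E_p a=0$. Define

$$K_k^n(x,x')=\mathbb E_p[f_k(\theta,x)f_k(\theta,x')],\qquad K^n=\sum_kK_k^n .$$

These are positive semidefinite matrices indexed by $\mathcal X$. The range of $K_k^n$ is the span of the functions $f_k(\theta,\cdot)$.

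## 3 Related Work

**Networks with fewer symmetries.** Lim et al. [1] prove that distinct nonzero mask rows remove computation graph automorphisms when the fixed entries are zero. They also prove universal approximation. Their findings on inference and metanetworks are empirical. Ziyin et al. [2] remove reflection symmetries with a random offset, and Dziugaite and Roy [3] center PAC-Bayes priors at a random initialization, partly to break symmetry. Bürgin et al. [4] relate symmetry breaking to neuron identifiability and linear mode connectivity, and show that structural asymmetry need not be effective asymmetry. Our results make a similar distinction exact for inference and metanetworks.

**Variational inference in wide networks.** The closest result is due to Coker et al. [5]. They show that for odd Lipschitz activations the optimal mean-field predictive distribution converges to the prior, although the exact posterior does not [6]. They also show that this conclusion can fail for ReLU. We use their observation that the optimal KL divergence stays bounded as the width grows. Kurle et al. [7] and Gelberg et al. [8] connect failures of variational inference to invariances, and Zhang and Randrianarisoa [9] study likelihood tempering in linear networks. Here the objective and the variational families are the usual ones, and only the architecture changes.

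**Kernels and low-degree predictors.** Our limiting argument follows the usual proofs of Gaussian process limits [10], and Hermite expansions of compositional kernels appear in Daniely et al. [11]. Harris [12] observed that one layer of sparse random features gives an additive kernel whose order is the in-degree. Our networks are deep and dense, and sparsity emerges only after averaging over the trainable weights. Measuring predictability by polynomial degree follows Schramm and Wein [13].

## 4 Interaction Order of Asymmetric Networks

### 4.1 Fixed Weights ($\mathbf W$-Asymmetric Networks)

Write $P_l=s_1\cdots s_l$ and $P_0=1$. The following is our main result, proved in Appendices A.1–A.3.

**Theorem 1.** *For $\mathbf W$-Asymmetric networks with $L\ge2$, each $K_k^n$ converges to a deterministic matrix $K_k$, and $K^n\to K=\sum_kK_k$. Moreover:*

*(a) $\operatorname{range}K_1=\mathcal A_{P_L}$.*

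*(b) If $L\ge3$ and all $s_l\ge1$, then for every $k\ge1$,*

$$\operatorname{range}K_k=\mathcal A_{P_L+(k-1)P_{L-1}}.$$

The formula has a simple reading. Following fixed edges backwards from a neuron in the last layer produces a tree with $P_L$ input leaves, and these edges cost no degree in $\theta$. The readout costs one degree. Each further degree can attach one more tree through a trainable edge, and the largest such tree has $P_{L-1}$ leaves.

The main work is to show that every function allowed by this count occurs, even though the trainable weights add noise at every node. Part (a) includes the case where some $s_l=0$: a single hidden layer without fixed weights reduces the linear component to constants.

### 4.2 Size of the Linear Component

The linear component does not fade as the input dimension grows, and it dominates when $\kappa$ is large. On the hypercube, let $c_A(x)=2^{-d}\prod_{i\in A}x_i$, so that $\langle c_A,f\rangle$ is the Fourier coefficient of $f$ on $A$.

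**Proposition 1.** *Suppose all $s_l\ge1$.*

*(a) There is $\gamma>0$, depending on $s_1,\dots,s_L,\kappa$ but not on $d$, such that for $\mathcal X=\{\pm1\}^d$ and $|A|\le P_L$,*

$$c_A^\top K_1c_A\ge\gamma\,c_A^\top Kc_A .$$

*(b) For any $\mathcal X$ and $x\in\mathcal X$,*

$$K(x,x)-K_1(x,x)\le K(x,x)\sum_{l=1}^L\frac2{s_l\kappa^2}.$$

### 4.3 Other Ways of Breaking Symmetries

**Proposition 2.** *For $\sigma$-Asymmetric and fixed-bias networks of any width, $\operatorname{range}K_k^n$ consists of polynomials in $x$ of degree at most $k-1$. For standard networks, $\operatorname{range}K_k$ consists of polynomials of degree at most $\max(k-L,0)$.*

The first statement holds because the first layer remains rotation invariant under the prior. Both propositions are proved in Appendix A.4.

## 5 Consequences

### 5.1 Bayesian Neural Networks

**Background.** Variational inference fits a simple distribution to the posterior over weights. Lim et al. use the diagonal plus low-rank Gaussians of Tomczak et al. [14], and find that fixed weights improve the result.

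**Setup.** Given data $(x_i,y_i)_{i\le N}$ with $x_i\in\mathcal X$ and noise variance $\tau^2>0$, the negative evidence lower bound is, up to a constant,

$$\mathcal L(q)=\frac1{2\tau^2}\sum_{i=1}^N\mathbb E_q(y_i-f_\theta(x_i))^2+\mathrm{KL}(q\|p).$$

The *full* family consists of all nondegenerate Gaussians. We call a family of nondegenerate Gaussians *low-rank* if it contains $p$, is closed under translations, and satisfies $\operatorname{rank}\operatorname{Cov}_q(a,\omega)\le n^{1-\delta}$ for a fixed $\delta>0$. Examples are the mean-field family, diagonal plus fixed-rank covariances, and covariances that are block diagonal by layer.

Put $K_*=K_1$ for a low-rank family and $K_*=K_1+K_2$ for the full family. Write $\mathbf x$ for the list of training inputs.

**Results.** The proofs are in Appendices A.5 and A.6.

**Theorem 2.** *Consider a $\mathbf W$-Asymmetric network with $L\ge2$, and a low-rank or full family.*

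*(a) Fix the data, and let $q_n$ minimize $\mathcal L$ over the family up to an error $o(1)$. Then for every $x\in\mathcal X$,*

$$\mathbb E_{q_n}f_\theta(x)\to m_N(x):=K_*(x,\mathbf x)\big(K_*(\mathbf x,\mathbf x)+\tau^2I\big)^{-1}y .$$

*For the full family, also*

$$\operatorname{Var}_{q_n}f_\theta(x)\to K(x,x)-K_1(x,\mathbf x)\big(K_1(\mathbf x,\mathbf x)+\tau^2I\big)^{-1}K_1(\mathbf x,x).$$

*(b) Let the data be i.i.d., with input law $\pi$ of full support on $\mathcal X$ and $\mathbb E|y|<\infty$. As $N\to\infty$, $m_N$ converges almost surely to the $L^2(\pi)$ projection of $\mathbb E[y\mid x]$ onto $\operatorname{range}K_*$.*

*(c) For any sequence $q_n$ in the family with bounded $\mathrm{KL}(q_n\|p)$, the distance from $\mathbb E_{q_n}f_\theta$ to $\operatorname{range}K_*$ tends to zero. Also $\operatorname{Var}_{q_n}f_\theta(x)\ge K(x,x)-K_1(x,x)-o(1)$.*

Part (c) applies to the optimizers for any nonnegative loss whose prior expectation stays bounded, such as the logistic loss. Combining parts (a) and (b) with Theorem 1 gives a necessary and sufficient condition.

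**Corollary 1.** *In the setting of Theorem 2(a,b), let $n\to\infty$ and then $N\to\infty$. The predictive mean of a low-rank family is consistent if and only if $\mathbb E[y\mid x]\in\mathcal A_{P_L}$. If $L\ge3$ and all $s_l\ge1$, the predictive mean of the full family is consistent if and only if $\mathbb E[y\mid x]\in\mathcal A_{P_L+P_{L-1}}$.*

So $s_1\cdots s_L\ge d$ makes mean-field inference consistent for every target, and on the hypercube this condition is also necessary. For example, eight fixed weights per neuron and four hidden layers suffice for $d=3072$.

The uncertainty is repaired only in part, because of the variance floor in (c). By Proposition 1(b), that floor is at most a fraction $\sum_l2/(s_l\kappa^2)$ of the prior variance. The full family attains it as $N\to\infty$.

### 5.2 Metanetworks

**Background.** A metanetwork predicts properties of a network from its weights. Lim et al. find that an MLP applied to the flattened weights does much better on $\mathbf W$-Asymmetric networks than on standard ones.

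**Setup.** Draw $\theta\sim p$, keeping the masks and fixed weights the same across draws. This is also the law of a network trained by exact posterior sampling on a task drawn from the prior predictive distribution. The target is $T_c=\sum_xc_xf_\theta(x)$ for a fixed $c\in\mathbb R^{\mathcal X}$. The *variance explained* by a class $\mathcal G$ of predictors is

$$\mathbb E T_c^2-\inf_{g\in\mathcal G}\mathbb E(T_c-g(\theta))^2.$$

A *narrow MLP metanetwork* is any predictor $g(U\theta)$, where $g$ is measurable and the matrix $U$ has at most $n^{1-\delta}$ rows, for a fixed $\delta\in(0,1)$.

**Results.** The proofs are in Appendix A.7.

**Theorem 3.** *For $\mathbf W$-Asymmetric networks with $L\ge2$, the variance explained by polynomials of degree at most $k$ converges to $c^\top(K_1+\dots+K_k)c$. The variance explained by narrow MLP metanetworks converges to $c^\top K_1c$.*

On the hypercube, a narrow MLP metanetwork therefore has positive limiting $R^2$ for the Fourier coefficient on $A$ if and only if $|A|\le P_L$. When all $s_l\ge1$, Proposition 1(a) bounds this $R^2$ below independently of $d$. For a standard network and $A\ne\emptyset$, a polynomial metanetwork needs degree at least $|A|+L$.

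The other symmetry-breaking methods help with neither task.

**Corollary 2.** *For $\sigma$-Asymmetric and fixed-bias networks, Gaussians with bounded KL divergence have predictive means within $o(1)$ of an affine function. For low-rank families the means are within $o(1)$ of a constant. If $\sum_xc_x=0$, narrow MLP metanetworks explain variance $o(1)$ of $T_c$.*

## 6 Discussion

Lim et al. hypothesized that asymmetry helps Bayesian networks by reducing the number of posterior modes. For wide MLPs, our results confirm the benefit of fixed weights and identify a different mechanism. Low-rank inference sees each last-layer neuron only through its average under the prior. In a standard network these averages are constant in $x$. Fixed weights make them a rich family of features, and a narrow MLP metanetwork reads the same features.

This mechanism distinguishes interventions that all remove permutations. Changing the nonlinearity or fixing biases leaves the averages constant. One fixed weight per neuron makes them functions of a single coordinate. Two per neuron, with enough depth, makes them span every function. Experiments that use $\mathbf W$-Asymmetric networks to isolate the effect of symmetry should therefore also control for this change in features.

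## A Proofs of Theoretical Results

We use two standard Gaussian facts.

- **Poincaré inequality.** If $\xi$ is standard Gaussian and $G$ is locally Lipschitz and square integrable, then $\operatorname{Var}G(\xi)\le\mathbb E|\nabla G(\xi)|^2$.
- **Mehler's formula.** Let $(\xi_v,\xi'_v)$ be independent pairs of standard Gaussians with correlations $\rho_v$. For square integrable $G,G'$,
$$\mathbb E\,G(\xi)G'(\xi')=\sum_\beta\frac{\rho^\beta}{\beta!}\,\mathbb E[G\,\mathrm{He}_\beta]\,\mathbb E[G'\,\mathrm{He}_\beta],$$
where $\beta$ ranges over multi-indices and $\mathrm{He}_\beta$ is the corresponding Hermite polynomial.

For subspaces $U,V\subseteq\mathbb R^{\mathcal X}$, let $UV$ be the span of their pointwise products. Multiplying indicator functions shows that $\mathcal A(I)\mathcal A(I')=\mathcal A(I\cup I')$, and hence $\mathcal A_r\mathcal A_{r'}=\mathcal A_{r+r'}$.

For positive semidefinite matrices, the range of a sum is the sum of the ranges, and the range of an entrywise product $\odot$ is the product of the ranges. Both facts follow by writing the matrices as sums of terms $uu^\top$. Likewise, for a random vector $H$, the range of $\mathbb E[HH^\top]$ is the smallest subspace that contains $H$ almost surely.

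### A.1 The Limiting Tree

The tree of height $l$ has its root at level $l$. Each node at level $j\ge2$ has $s_j$ children. Each node $v$ at level 1 has a mask $A_v$, which is a uniformly random ordered tuple of $s_1$ distinct input coordinates. Every edge and every mask entry carries an independent $\mathcal N(0,\kappa^2)$ weight.

Let $\mathfrak F$ denote the masks and weights. Let $I_v$ be the union of the masks at or below $v$, so that $|I_v|\le P_j$ at level $j$. Define

$$
Z_v(x)=\sum_{i\in A_v}F_{vi}x_i+g_v\quad(\text{level }1),\qquad
Z_v(x)=\sum_{u\text{ child of }v}F_{vu}\,\sigma(Z_u(x))+g_v\quad(\text{level}\ge2).
$$

A second copy $Z'_v(x')$ uses the same $\mathfrak F$, the input $x'$, and noise $g'_v$. Fix $t\in[0,1]$. Given $\mathfrak F$, the pairs $(g_v,g'_v)$ are independent centered Gaussians, with variances $V_v(x),V_v(x')$ and covariance $t\,\Gamma_v$, where

$$
\begin{aligned}
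\text{level }1:&\quad V_v(x)=2-|x_{A_v}|^2/d,&&\Gamma_v=1+\tfrac1d\textstyle\sum_{i\notin A_v}x_ix'_i,\\
\text{level }j\ge2:&\quad V_v(x)=1+w_{j-1},&&\Gamma_v=1+Q^{j-1}(t;x,x').
\end{aligned}
$$

Here $Q^l$ and $w_l$ are defined recursively from the root of the tree of height $l$, averaging over both $\mathfrak F$ and the noise:

$$Q^l(t;x,x')=\mathbb E\,\sigma(Z(x))\,\sigma(Z'(x')),\qquad w_l=\mathbb E\,\sigma(Z(x))^2 .$$

These are valid covariances by Cauchy–Schwarz, and $V_v\ge1$.

The number $w_l$ does not depend on $x$. Indeed $Z$ has a symmetric law, so $w_l=\frac12\mathbb EZ^2$. Since $\mathbb E|x_{A_v}|^2=s_1$, we obtain

$$
w_l=\tfrac12(s_l\kappa^2w_{l-1}+v_l),\qquad w_0=1,\quad v_1=2-s_1/d,\quad v_l=1+w_{l-1}\ \ (l\ge2).\tag{1}
$$

Apply Mehler's formula conditionally on $\mathfrak F$. With $\beta$ indexed by the nodes, this gives

$$
Q^l(t;x,x')=\mathbb E_{\mathfrak F}\sum_\beta\frac{H_\beta(x)H_\beta(x')}{\beta!}\prod_v(t\,\Gamma_v)^{\beta_v},\tag{2}
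$$

$$
H_\beta(x)=\mathbb E_g\Big[\sigma(Z(x))\prod_vV_v(x)^{-\beta_v/2}\,\mathrm{He}_{\beta_v}\big(g_v/\sqrt{V_v(x)}\big)\Big].
$$

The variances depend on $x$ only through the masked coordinates, so $H_\beta\in\mathcal A(I_{\rm root})$.

By induction on $l$, (2) expands as $Q^l(t)=\sum_{m\ge0}t^mQ_m^l$, with every $Q^l_m$ positive semidefinite. The rearrangement is valid on $[0,1]$. On the diagonal all terms are nonnegative, and off the diagonal they are dominated by Cauchy–Schwarz.

**Lemma 1.** *We have $K_1^n\to K_1:=1+Q_0^L$, $K_k^n\to K_k:=Q_{k-1}^L$ for $k\ge2$, and $K^n\to\sum_kK_k$.*

*Proof.* Let $\theta^t=t\theta+\sqrt{1-t^2}\,\tilde\theta$, where $\theta,\tilde\theta\sim p$ are independent. Mehler's formula gives

$$
\sum_kt^kK_k^n(x,x')=\mathbb E f_\theta(x)f_{\theta^t}(x')=t\Big(1+\frac1n\sum_i\mathbb E\,h_i^L(\theta,x)\,h_i^L(\theta^t,x')\Big).\tag{3}
$$

Let $\nu_n^l$ be the empirical law of the $n$ pairs $(z_i^l(\theta,x),z_i^l(\theta^t,x'))$. We claim that $\int\chi\,d\nu_n^l\to\mathbb E\chi(Z,Z')$ for every continuous $\chi$ of at most quadratic growth. The convergence is in $L^1$, jointly over the fixed and trainable weights.

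By exchangeability and Jensen's inequality, $\mathbb E(z_i^l)^4=O(1+\mathbb E(z_1^{l-1})^4)$. So fourth moments are bounded uniformly in $n$, and by truncation it suffices to treat bounded $\chi$. For $l=1$, the pairs are i.i.d. with exactly the tree law.

For $l\ge2$, condition on all earlier layers, and write $(h_j,h'_j)$ for the activations of layer $l-1$. The pairs are then i.i.d. Each is $\sum_{j\in S}F_j(h_j,h_j')$ plus a Gaussian vector that is independent of it given $S$. This vector has variances and covariance

$$1+\tfrac1n\sum_{j\notin S}h_j^2,\qquad 1+\tfrac1n\sum_{j\notin S}h_j'^2,\qquad t\Big(1+\tfrac1n\sum_{j\notin S}h_jh_j'\Big).$$

The $s_l$ omitted terms contribute $O(1/n)$ in expectation, so by induction these quantities converge in probability to their tree values. Sampling $s_l$ indices without replacement is within $O(1/n)$, in total variation, of sampling them independently. Hence the conditional law of one pair converges weakly, in probability, to the tree law. Chebyshev's inequality proves the claim.

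Taking conditional expectations given the masks and fixed weights, (3) converges in probability to $t(1+Q^L(t;x,x'))$ for each $t\in[0,1]$. Every subsequence has a further subsequence along which this holds almost surely for all rational $t$ and all $x,x'$. Along it, the power series in (3) are uniformly bounded on the complex unit disc, since

$$\sum_k|K_k^n(x,x')|\le\tfrac12\big(K^n(x,x)+K^n(x',x')\big).$$

Vitali's convergence theorem gives convergence of each coefficient. The case $t=1$ gives convergence of $K^n$. ∎

### A.2 A Noisy Tree Spans All Functions of Its Leaves

Assume all $s_l\ge1$. For a node $v$ at level at least 2, put $\psi(y)=\mathbb E\,\sigma(y+g_v)$ and

$$H_v^{(m)}(x)=\mathbb E_g\,\psi^{(m)}\Big(\sum_{u\text{ child of }v}F_{vu}\,\sigma(Z_u(x))\Big).$$

When $v$ is the root, Gaussian integration by parts shows that $H_v^{(m)}=H_\beta$ for the multi-index with $\beta_v=m$ and all other entries zero.

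**Lemma 2.** *Fix the masks, a node $v$ at level at least 2, and $m\ge0$. As the weights vary, the functions $H_v^{(m)}$ span $\mathcal A(I_v)$. This holds for any positive noise variances that are constant in $x$ above level 1 and depend only on $x_{A_u}$ at each level-1 node $u$.*

*Proof.* For any node $v$, let $\mathcal E_v$ be the span of the functions $x\mapsto\mathbb E_g\chi(Z_v(x))$, over all weights and all continuous $\chi$ of polynomial growth. Clearly $\mathcal E_v\subseteq\mathcal A(I_v)$. We prove equality by induction on the level, along with the lemma.

*Step 1: moments of one parity suffice.* Fix $j_0\in\{1,2\}$. We show that $\mathcal E_v$ is spanned by the functions $x\mapsto\mathbb E_g\,\sigma(Z_v(x))^j$, over all weights and all $j\in\{j_0,j_0+2,\dots\}$.

Let $c\in\mathbb R^{\mathcal X}$ be orthogonal to all these functions, and fix the weights. Let $\rho=\sum_xc_x\rho_x$, where $\rho_x$ is the density of $Z_v(x)$. Each $\rho_x$ is a convolution with a nondegenerate Gaussian, so $\rho$ is real analytic. Each $Z_v(x)$ is a Lipschitz function of a Gaussian vector, so $|\rho|$ has finite exponential moments.

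All moments of $y\mapsto|y|^{j_0}\rho(|y|)$ vanish: the odd ones by symmetry, and the even ones by the choice of $c$. Its Fourier transform is analytic, and is therefore zero. Thus $\rho=0$ on $(0,\infty)$, and by analyticity $\rho=0$ everywhere. Since the weights were arbitrary, $c\perp\mathcal E_v$.

*Step 2: level 1.* Here

$$\mathbb E_g\,e^{iZ_v(x)}=e^{-V_v(x)/2}\,e^{i\langle F_v,\,x_{A_v}\rangle}.$$

For distinct points $x_{A_v}$, the exponentials are linearly independent as functions of $F_v$. So as $F_v$ varies, their real and imaginary parts span $\mathcal A(A_v)$. The prefactor is a nonvanishing function of $x_{A_v}$, and hence $\mathcal E_v=\mathcal A(A_v)$.

*Step 3: higher levels.* Let $\mathcal H$ be the span of the functions $H_v^{(m)}$. It is finite dimensional, so it contains their derivatives with respect to the weights $F_{vu}$. We may differentiate under the expectation, because all derivatives of $\psi$ of positive order are bounded. The children have independent noise. Differentiating $j_u$ times in each $F_{vu}$ at $F_v=0$ therefore gives

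$$
\psi^{(m+\sum_uj_u)}(0)\prod_u\mathbb E_g\,\sigma(Z_u(\cdot))^{j_u}\in\mathcal H .\tag{4}
$$

Since $\psi''$ is a centered Gaussian density, $\psi^{(j)}(0)\ne0$ for every even $j\ge2$. For one child, let $j_u$ range over the positive integers with the parity of $m$. For the others, let $j_u$ range over the positive even integers. The scalar in (4) is then nonzero.

The weights in different subtrees vary independently. So Step 1 and the inductive hypothesis give

$$\mathcal H\supseteq\prod_u\mathcal E_u=\prod_u\mathcal A(I_u)=\mathcal A(I_v).$$

The reverse inclusion is clear. Finally, $H_v^{(0)}=\mathbb E_g\,\sigma(Z_v)\in\mathcal E_v$, so the case $m=0$ gives $\mathcal E_v=\mathcal A(I_v)$. ∎

### A.3 Proof of Theorem 1

Convergence is Lemma 1. If some $s_l=0$, then $I_{\rm root}=\emptyset$. In that case $K_1=1+\mathbb E[H_0H_0^\top]$ has range $\mathcal A_0$, as claimed. Assume from now on that all $s_l\ge1$.

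*Part (a).* The function $H^{(m)}_{\rm root}$ is continuous in the weights, whose law has full support. Every choice of masks has positive probability. Every set of at most $P_l$ coordinates lies in $I_{\rm root}$ for some choice of masks. So Lemma 2 gives, for trees of height $l\ge2$ and every $m\ge0$,

$$
\operatorname{range}\mathbb E\big[H^{(m)}_{\rm root}H^{(m)\top}_{\rm root}\big]=\mathcal A_{P_l}.\tag{5}
$$

The case $m=0$ shows that $\operatorname{range}Q_0^l=\mathcal A_{P_l}$ for $l\ge2$, which proves (a).

*Upper bound in (b).* We show by induction on $l\ge1$ that $\operatorname{range}Q_m^l\subseteq\mathcal A_{P_l+mP_{l-1}}$. In (2), the factor $H_\beta H_\beta^\top$ has range in $\mathcal A_{P_l}$. Now consider a factor $t\,\Gamma_v$.

- If $v$ is at level 1, this factor is $t$ times a kernel with range in $\mathcal A_1\subseteq\mathcal A_{P_{l-1}}$.
- If $v$ is at level $j\ge2$, then by induction its coefficient of $t^{1+m'}$ has range in $\mathcal A_{P_{j-1}+m'P_{j-2}}\subseteq\mathcal A_{(1+m')P_{l-1}}$.

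Each power of $t$ thus adds at most $P_{l-1}$ to the interaction order, which proves the bound.

*Lower bound in (b).* In (2), keep only the multi-index equal to $m$ at the root and zero elsewhere, and keep only the constant term of $\Gamma_{\rm root}$ in $t$. All discarded terms are positive semidefinite, so

$$Q_m^L\succeq\frac1{m!}\,\mathbb E\big[H^{(m)}_{\rm root}H^{(m)\top}_{\rm root}\big]\odot\big(1+Q_0^{L-1}\big)^{\odot m}.$$

Since $L-1\ge2$, (5) shows that the right side has range $\mathcal A_{P_L}(\mathcal A_{P_{L-1}})^m=\mathcal A_{P_L+mP_{L-1}}$. Take $m=k-1$. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1(a).* Write $P=P_L$, $r=|A|$ and $(d)_r=d(d-1)\cdots(d-r+1)$. The finitely many cases with $d<P$ follow from Theorem 1(a), so assume $d\ge P$.

The kernel $K$ is invariant under permutations of the input coordinates. By Parseval's identity,

$$c_A^\top Kc_A\le(1+w_L)\Big/\binom dr,$$

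and by (1), $w_L$ is bounded uniformly in $d$.

Consider the event that the $P$ leaves carry distinct coordinates, with the first $r$ leaves carrying $A$ in increasing order. Its probability is at least

$$\frac{(d)_P}{d^P\,(d)_r}\ge\frac{P!}{P^P\,(d)_r}.$$

On the hypercube the noise variances are the constants $v_1,\dots,v_L$. Conditionally on the event, $\mathbb E\langle c_A,H_0\rangle^2$ depends on $d$ only through these variances. It is continuous in them, and it is positive by Lemma 2. As $d$ varies, the variances stay in a compact subset of $(0,\infty)^L$.

Hence $c_A^\top K_1c_A\ge\gamma'/(d)_r$, with $\gamma'>0$ independent of $d$ and of $r\le P$. Dividing the two bounds proves the claim. ∎

*Proof of Proposition 1(b).* We may assume that all $s_l\kappa^2\ge1$, since otherwise the bound is trivial. Then (1) gives $w_l\ge1$ and $v_l\le2w_{l-1}$. Take $t=0$ and $x'=x$, and put

$$e_l=w_l-Q_0^l(x,x)=\tfrac12\mathbb E\big(\sigma(Z)-\sigma(Z')\big)^2,\qquad e_0=0.$$

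The pairs $(Z,Z')$ and $(-Z,-Z')$ have the same law. Also,

$$(\sigma(z)-\sigma(z'))^2+(\sigma(-z)-\sigma(-z'))^2\le(z-z')^2 .$$

Therefore $e_l\le\frac14\mathbb E(Z-Z')^2=\frac12(s_l\kappa^2e_{l-1}+v_l)$. Dividing by $w_l\ge\frac12s_l\kappa^2w_{l-1}$ gives

$$\frac{e_l}{w_l}\le\frac{e_{l-1}}{w_{l-1}}+\frac2{s_l\kappa^2}.$$

Sum over $l$, and use $K(x,x)-K_1(x,x)=e_L$ and $K(x,x)\ge w_L$. ∎

*Proof of Proposition 2.* In these networks, $f$ depends on $(W^1,x)$ only through the standard Gaussian vector $W^1x/\sqrt d$. Put $u=\langle x,x'\rangle/d$. Apply Mehler's formula to this vector and the remaining parameters:

$$\sum_kt^kK_k^n(x,x')=\sum_{i,j}c_{ij}(tu)^it^j,$$

where the $c_{ij}\ge0$ do not depend on $x,x'$. Averaging over $a$ annihilates $f$, so $c_{i0}=0$. Hence $K_k^n$ is a polynomial of degree at most $k-1$ in $u$, and its columns are polynomials of that degree in $x$.

For a standard network, (2) expresses $Q^l$ as a power series in $t(1+Q^{l-1})$ with constant coefficients, where $Q^0=u$. By induction, every monomial $t^ju^r$ of $Q^l$ with $r\ge1$ has $j\ge r+l-1$. In $t(1+Q^L)$ it therefore has $j\ge r+L$. ∎

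### A.5 Gaussian Distributions See Only the First Two Degrees

This section applies to all the networks of Section 2.

**Lemma 3.** *There is $\varepsilon_n=n^{-1/2}(\log n)^{O(1)}$ such that the following holds with probability tending to one. We have $\mathbb E_p|\phi(\omega,x)|^2=O(1)$, and there is a function $R$ with $\|R\|_{L^8(p)}\le\varepsilon_n$ such that*

$$|\phi(\omega+\Delta,x)-\phi(\omega,x)|\le R(\omega)(1+|\Delta|)^L|\Delta|\qquad\text{for all }\omega,\Delta,x.$$

*Proof.* For $\mathbf W$-Asymmetric networks, the second moment is $K^n(x,x)$, which converges. For the other networks it is bounded by induction on the layer, because the nonlinearity does not increase the norm.

Fix $l\ge2$. With probability tending to one, the entries of $F^l$ are $O(\sqrt{\log n})$. Also each column has at most $\log n$ nonzero entries, since this number is $\mathrm{Binomial}(n,s_l/n)$. The bound $\|F\|_{\rm op}^2\le\|F\|_{1\to1}\|F\|_{\infty\to\infty}$ then gives $\|F^l\|_{\rm op}=O(\log n)$. Moreover $|F^1x|=O(\sqrt n)$.

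For the gated nonlinearity,

$$|\eta(Gz')\odot z'-\eta(Gz)\odot z|\le(1+\|G\|_{\rm op}|z|_\infty)\,|z'-z| .$$

Let $M(\omega)$ be the largest, over layers and inputs, of the following quantities:

- $1+\|F^l\|_{\rm op}+\|W^l\|_{\rm op}/\sqrt n$, for $l\ge2$;
- $1+|h^l|/\sqrt n$;
- $1+\|G^l\|_{\rm op}|z^l|_\infty$, in the gated case only.

Every fixed moment of $M$ under $p$ is at most polylogarithmic in $n$. Indeed, $\|W^l\|_{\rm op}/\sqrt n$ has bounded moments, and by Jensen's inequality masking entries does not increase them. The bound on $|h^l|$ follows layer by layer. In the gated case, $z^l$ is conditionally Gaussian with coordinate variance $1+|h^{l-1}|^2/n_{l-1}$.

Use primes for values at $\omega+\Delta$. Then $|z'^1-z^1|\le2|\Delta|$ and $|h'^l-h^l|\le M|z'^l-z^l|$. For $l\ge2$,

$$|z'^l-z^l|\le(M+|\Delta|)\,|h'^{l-1}-h^{l-1}|+M|\Delta| .$$

Induction gives the claim with $R=(2M)^{2L}/\sqrt n$. ∎

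Let $\alpha,\zeta$ be independent standard Gaussian vectors with the dimensions of $a,\omega$. Suppressing $x$, put

$$\bar\phi=\mathbb E\phi(\zeta),\qquad u=\phi(\zeta)-\bar\phi,\qquad J=\mathbb E[\phi(\zeta)\zeta^\top]=\mathbb E\nabla\phi(\zeta).$$

Then $f_1=\langle a,\bar\phi\rangle$ and $f_2=a^\top J\omega$. Consequently,

$$K_1^n(x,x')=\langle\bar\phi(x),\bar\phi(x')\rangle,\qquad K_2^n(x,x')=\langle J(x),J(x')\rangle_F,\qquad \mathbb E|u(x)|^2=K^n(x,x)-K_1^n(x,x).$$

Lemma 3 gives $\|\nabla\phi\|_{\rm op}\le R$ almost everywhere. Together with the Poincaré inequality, applied row by row, this gives

$$
\|J\|_{\rm op}\le\varepsilon_n,\qquad\mathbb E|Au|^2\le\varepsilon_n^2\|A\|_F^2\quad\text{for every matrix }A.\tag{6}
$$

Every nondegenerate Gaussian $q$ is the law of

$$\omega=\omega_0+T\zeta,\qquad a=\mu+C\zeta+D\alpha,$$

with $T$ and $D$ symmetric positive definite. Here $C=\operatorname{Cov}_q(a,\omega)T^{-1}$. In these coordinates,

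$$
\mathrm{KL}(q\|p)=\tfrac12\big(|\omega_0|^2+|\mu|^2+\|C\|_F^2\big)+\Psi(T)+\Psi(D),\tag{7}
$$

where $\Psi(T)=\frac12\operatorname{tr}(T^2-I-2\log T)\ge\frac12\|T-I\|_F^2$.

**Lemma 4.** *Fix $B<\infty$. Uniformly over Gaussians with $\mathrm{KL}(q\|p)\le B$,*

$$\mathbb E_qf_\theta(x)=\langle\mu,\bar\phi\rangle+\langle C,J\rangle_F+O(\varepsilon_n),$$

$$\operatorname{Var}_qf_\theta(x)=|C^\top\bar\phi|^2+|D\bar\phi|^2+\mathbb E|u|^2+O(\varepsilon_n).$$

*For a low-rank family, $\langle C,J\rangle_F=o(1)$.*

*Proof.* By (7), the quantities $|\omega_0|$, $|\mu|$, $\|C\|_F$, $\|T-I\|_F$ and $\|D-I\|_F$ are bounded. So the Gaussian vectors $\omega-\zeta$ and $\mu+C\zeta$ have bounded moments of every fixed order. Lemma 3 and Hölder's inequality give $\|\phi(\omega)-\phi(\zeta)\|_{L^4}=O(\varepsilon_n)$.

We have the identity

$$
\begin{aligned}
f_\theta-\big[\langle a,\bar\phi\rangle+\langle C,J\rangle_F+\langle\alpha,u\rangle\big]
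={}&\langle a,\phi(\omega)-\phi(\zeta)\rangle+\langle\mu,u\rangle\\
&+\langle(D-I)\alpha,u\rangle+\big(\langle C\zeta,u\rangle-\langle C,J\rangle_F\big).
\end{aligned}
$$

Each term on the right is $O(\varepsilon_n)$ in $L^2$:

- For the first term, use Hölder's inequality on the part $\mu+C\zeta$ of $a$. For the part $D\alpha$, use that $\alpha$ is independent of $\zeta$ and that $\|D\|_{\rm op}$ is bounded.
- The second and third terms are bounded by (6).
- The fourth term has mean zero, and its gradient in $\zeta$ is $C^\top u+(\nabla\phi)^\top C\zeta$. This gradient is $O(\varepsilon_n)$ in $L^2$ by (6) and Hölder's inequality, so the Poincaré inequality applies.

The variable $\langle\alpha,u\rangle$ is orthogonal to every affine function of $(\alpha,\zeta)$, because $\mathbb E\alpha=0$ and $\mathbb Eu=0$. The bracketed expression therefore has the stated mean and variance, and both are bounded.

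Finally, for a low-rank family,

$$|\langle C,J\rangle_F|\le\sqrt{\operatorname{rank}C}\,\|C\|_F\|J\|_{\rm op}=O\big(n^{(1-\delta)/2}\varepsilon_n\big)=o(1).\qquad∎$$

### A.6 Proof of Theorem 2

By passing to subsequences, we may assume that Lemma 3 holds and that the kernels converge. Write $K_*^n$ for the finite-width version of $K_*$.

*Part (c).* The variance bound is immediate from Lemma 4. Let $c\perp\operatorname{range}K_*$. By Lemma 4, (7) and Cauchy–Schwarz,

$$|\langle c,\mathbb E_{q_n}f_\theta\rangle|\le\sqrt{2\,\mathrm{KL}(q_n\|p)}\,\sqrt{c^\top K_*^nc}+o(1)\to0 .$$

*Part (a).* The family contains $p$, so $\mathrm{KL}(q_n\|p)\le\mathcal L(p)+o(1)$ is bounded. Write $\bar\phi_i$ and $J_i$ for the values at $x_i$. By Lemma 4 and (7), uniformly over Gaussians of bounded KL divergence,

$$
\mathcal L(q)=\Phi(\mu,C)+\Lambda(D)+\frac1{2\tau^2}\sum_i|C^\top\bar\phi_i|^2+\Xi(\omega_0,T)+o(1).\tag{8}
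$$

Here $\Xi$ collects the terms that do not involve $\mu$, $C$ or $D$, and

$$
\begin{aligned}
\Phi(\mu,C)&=\frac1{2\tau^2}\sum_i\big(y_i-\langle\mu,\bar\phi_i\rangle-\langle C,J_i\rangle_F\big)^2+\tfrac12|\mu|^2+\tfrac12\|C\|_F^2,\\
\Lambda(D)&=\frac1{2\tau^2}\sum_i|D\bar\phi_i|^2+\Psi(D).
\end{aligned}
$$

Both $\Phi$ and $\Lambda$ are 1-strongly convex. Put $\lambda=(K_*^n(\mathbf x,\mathbf x)+\tau^2I)^{-1}y$, which satisfies $|\lambda|\le|y|/\tau^2$.

First consider a low-rank family. The terms $\langle C,J_i\rangle_F$ are $o(1)$. So up to $o(1)$, (8) depends on $\mu$ only through a ridge regression objective, whose minimizer is $\mu^*=\sum_i\lambda_i\bar\phi_i$. Translating $q_n$ to have readout mean $\mu^*$ keeps it in the family and keeps its KL divergence bounded. Near-optimality and strong convexity then give $|\mu-\mu^*|\to0$. By Lemma 4, the predictive mean is $K_1^n(x,\mathbf x)\lambda+o(1)$, which converges to $m_N(x)$.

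Now consider the full family. The minimizers of $\Phi$ and $\Lambda$ are

$$(\mu^*,C^*)=\sum_i\lambda_i(\bar\phi_i,J_i),\qquad D^*=\Big(I+\tau^{-2}\sum_i\bar\phi_i\bar\phi_i^\top\Big)^{-1/2}.$$

Let $q^*$ have these parameters and the same $\omega_0,T$ as $q_n$. Its KL divergence is bounded, since $\Psi(D^*)\le\Lambda(I)=O(1)$. By (6), $\|C^*\|_{\rm op}=O(\varepsilon_n)$. So the third term of (8), which is always nonnegative, is $o(1)$ for $q^*$.

Comparing $q_n$ with $q^*$ and using strong convexity gives

$$|\mu-\mu^*|+\|C-C^*\|_F+\|D-D^*\|_F\to0 .$$

By Lemma 4, the mean is $K_*^n(x,\mathbf x)\lambda+o(1)$ and the variance is $|D^*\bar\phi|^2+\mathbb E|u|^2+o(1)$. The Woodbury identity turns the latter into the stated formula.

*Part (b).* The function $m_N$ minimizes

$$\frac1N\sum_i(y_i-g(x_i))^2+\frac{\tau^2}N\,g^\top K_*^+g$$

over the fixed finite-dimensional space $\operatorname{range}K_*$, where $K_*^+$ is the pseudoinverse. By the strong law of large numbers, its normal equations converge almost surely to those of the $L^2(\pi)$ projection. These limiting equations are nonsingular because $\pi$ has full support. ∎

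### A.7 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* The best polynomial predictor of degree at most $k$ is the orthogonal projection $\sum_{j\le k}\sum_xc_xf_j(\theta,x)$. Its second moment is $\sum_{j\le k}c^\top K_j^nc$, so the first claim follows from Lemma 1.

For the second claim, let a subscript $c$ denote the sum over $x$ with coefficients $c_x$. Write

$$T_c=\langle a,\bar\phi_c\rangle+Y,\qquad Y=\langle a,\phi_c(\omega)-\bar\phi_c\rangle .$$

The first term is a linear function of $\theta$, and it explains variance $|\bar\phi_c|^2=c^\top K_1^nc$. This is the required lower bound.

For the upper bound, let $e_1,\dots,e_r$ be an orthonormal basis of the row space of $U$. Split $e_j=(e_j',e_j'')$ according to $\theta=(a,\omega)$. Then

$$\partial_{e_j}Y=\langle e_j',\phi_c-\bar\phi_c\rangle+\langle a,\nabla\phi_c\,e_j''\rangle .$$

Since $a$ is standard Gaussian and independent of $\omega$, (6) and Lemma 3 give $\mathbb E(\partial_{e_j}Y)^2\le\|c\|_1^2\varepsilon_n^2$. Apply the Poincaré inequality to $\mathbb E[Y\mid U\theta]$, which has mean zero. Together with Jensen's inequality, this gives

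$$\big\|\mathbb E[Y\mid U\theta]\big\|_{L^2}^2\le r\,\|c\|_1^2\,\varepsilon_n^2=o(1),$$

uniformly in $U$. The best predictor based on $U\theta$ is $\mathbb E[T_c\mid U\theta]$, and its $L^2$ norm is therefore at most $|\bar\phi_c|+o(1)$. ∎

*Proof of Corollary 2.* By Lemma 4, the predictive mean is within $o(1)$ of $\operatorname{range}(K_1^n+K_2^n)$. For a low-rank family it is within $o(1)$ of $\operatorname{range}K_1^n$. By Proposition 2, these spaces consist of affine and constant functions, respectively.

The preceding proof bounds the variance explained by narrow MLP metanetworks by $c^\top K_1^nc+o(1)$, using only Lemma 3. When $\sum_xc_x=0$, the first term is zero. ∎

## B Limitations

The results concern MLPs without normalization layers, with a fully trainable readout and finitely many inputs of equal norm. Width tends to infinity before sample size, so we do not describe the regime in which the dataset is large relative to the width. The constant in Proposition 1(a) is independent of the input dimension, but it may be very small at large depth.

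Theorem 2 describes near-global optimizers of the variational objective and makes no claim about training dynamics. Theorem 3 concerns linear functionals of networks drawn from the prior, whereas the experiments in [1] predict the accuracy of trained ResNets. The theorems thus identify a mechanism that produces both observed effects in wide MLPs, but they do not predict the numerical results of those experiments.
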